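\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\title{A short proof of the limit theorem for the projected Baringhaus--Franz statistic under sharp moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the limit theorem of Banerjee (2023) for the projected Baringhaus--Franz two-sample statistic on a separable Hilbert space. The limit is normal under fixed alternatives and a weighted sum of chi-square variables under the null hypothesis, for every limiting proportion of the sample sizes, including zero and one. We write the statistic as a squared norm and use a single second moment bound to reduce the problem to a finite partition of the space. No theory of U- or V-statistics or of empirical processes is needed. Besides the first moment condition of the original article, we assume a tail condition on the norm of the observations and, for the normal limit, square integrability of the projected discrepancy. These conditions are automatic for bounded kernels. We prove that they are necessary when the sample sizes are equal, and that the printed theorem, which omits them, is false without them. Its assertion that the limiting variance is positive also fails in general, and we give sufficient conditions for it.
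\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$ are independent observations, and that we want to decide whether $F=G$. For multivariate data, \citet{bf2010} studied a family of tests based on inter-point distances, indexed by a function $\phi$. \citet{ban2023} carried these tests over to a separable Hilbert space $\H$. His statistic, the projected Baringhaus--Franz (pBF) statistic, projects both samples along each observation in turn and averages the resulting univariate statistics. Theorem 3.1 of that article gives its large sample distribution under the null hypothesis and under fixed alternatives, and the later results there on permutation tests and local power reuse its proof. All our references to that article are to the arXiv version.

The original proof treats the statistic as a V-statistic of degree $(3,3)$. It develops two limit theorems for multiple integrals with respect to empirical processes, and then computes the first and second order projections of the core function. One could use the general theory of U-statistics instead \citep{serfling1980}, which \citet{wei2026} have extended to arbitrarily unbalanced samples. But the projections would still have to be computed, and the terms with repeated indices controlled.

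For statistics defined through a \emph{fixed} integrating measure, an easier route is well known. By the embedding of \citet{schoenberg1938}, an energy statistic is the squared distance between two sample means in a Hilbert space \citep{lyons2013,sejdinovic2013}. The null limit then comes from the central limit theorem, and the limit under a fixed alternative comes from expanding the square \citep{beh2017}. For functional data, \citet{gonzalez2024} also reduce the two-sample problem to a comparison of Hilbert space means. This route does not apply directly to the pBF statistic, because its norm is an integral against the empirical distribution of the same data.

In this article, we remove that obstacle with one elementary lemma (Lemma \ref{lem:main}). Once the projection of each observation along itself is set aside, the random norm and the population norm obey the same second moment bound. So it is enough to compare them for step functions, where the law of large numbers applies. Approximation of a kernel in $L_2$ is a classical device for von Mises functionals \citep{filippova1962,serfling1980}. Our point is to apply it to a vector-valued kernel of two variables, which enters linearly inside a norm, rather than to the core function of six variables.

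The printed theorem needs two corrections. First, it states no moment assumptions beyond those which define the population criterion, although its proof uses square integrable kernels. We identify the additional conditions which are necessary and sufficient for each limit to hold along all sequences of sample sizes. Second, the limiting variance under an alternative can be zero.

Section 2 writes the criterion as a squared norm. Section 3 states the limit theorem and the two complements just mentioned. Section 4 contains counterexamples, including one to the characterization property in Theorem 2.2 of \citet{ban2023}, and Section 5 concludes. The proofs are collected in the Appendix. The proof of the limit theorem uses only Proposition \ref{prop:embed} and Lemmas \ref{lem:main} and \ref{lem:diag}.

\section{The measure of dissimilarity as a squared norm}

Let $\H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Throughout, $\phi:[0,\infty)\to[0,\infty)$ is continuous, $\phi(0)=0$, and $\phi'$ is non-constant and completely monotone on $(0,\infty)$. For two laws on $\R$ under which $\phi(t^2)$ is integrable, put
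$$T_\phi(\mathcal L_1,\mathcal L_2)=2\E\,\phi(|\xi-\eta|^2)-\E\,\phi(|\xi-\xi'|^2)-\E\,\phi(|\eta-\eta'|^2),$$
where $\xi,\xi'\sim\mathcal L_1$ and $\eta,\eta'\sim\mathcal L_2$ are independent. Write $F^f$ and $G^f$ for the laws of $\langle X_1,f\rangle$ and $\langle Y_1,f\rangle$, and let $\nu=(F+G)/2$. The pBF criterion is
$$\zeta=\zeta_\phi(F,G)=\int\tau\,d\nu,\qquad\text{where }\tau(f)=T_\phi(F^f,G^f).$$
It is defined in \citet{ban2023} under the following condition, which we also assume throughout.
\begin{itemize}
\item[(A0)] $\iint\phi(\langle z,f\rangle^2)\,d\nu(z)\,d\nu(f)<\infty$.
\end{itemize}
We need Schoenberg's embedding in the following form. A proof is included for completeness.

\begin{prop}\label{prop:embed}
There are a real separable Hilbert space $(\K,|\cdot|)$ and a continuous map $\Phi:\R\to\K$ such that $\Phi(0)=0$ and $|\Phi(t)-\Phi(t')|^2=2\phi(|t-t'|^2)$. Moreover, $T_\phi(\mathcal L_1,\mathcal L_2)=|\E\Phi(\xi)-\E\Phi(\eta)|^2$.
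\end{prop}

Denote the norm and the inner product of $L_2(\nu;\K)$ by $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$, and define
$$\Psi(z,f)=\Phi(\langle z,f\rangle),\qquad D(f)=\int\Psi(z,f)\,d(F-G)(z).$$
Condition (A0) says that $\Psi\in L_2(\nu\otimes\nu;\K)$. Hence $D$ is defined $\nu$-almost everywhere and belongs to $L_2(\nu;\K)$. By Proposition \ref{prop:embed}, we have $\tau=|D|^2$ and $\zeta=\|D\|_\nu^2$.

\section{Estimation of pBF and its large sample distribution}

The test statistic is $\hat\zeta=\zeta_\phi(\hat F_n,\hat G_m)$, where $\hat F_n$ and $\hat G_m$ are the empirical distributions. Put $N=n+m$ and $r=nm/N$. Let $(U_1,\ldots,U_N)=(X_1,\ldots,X_n,Y_1,\ldots,Y_m)$, and let $P_i$ be the law of $U_i$. Set $w_i=1/n$ for $i\le n$ and $w_i=-1/m$ for $i>n$. Then
\begin{equation}\label{eq:weights}
r\sum_iw_i^2=1,\qquad r|w_i|\le1,\qquad \frac12\sum_i|w_i|P_i=\nu,\qquad P_i\le2\nu.
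\end{equation}
For $x\in\K^N$, let $\|x\|_N^2=\frac12\sum_i|w_i|\,|x_i|^2$, with the associated inner product $\langle\cdot,\cdot\rangle_N$. Inside these symbols, a function $a:\H\to\K$ stands for the vector $(a(U_i))_{i\le N}$. Thus $\|a\|_N^2=\int|a|^2d\hat\nu$, where $\hat\nu=(\hat F_n+\hat G_m)/2$. Now define
\begin{equation}\label{eq:defs}
\hat D=\sum_jw_j\Psi(U_j,\cdot),\quad W=\sqrt r\,(\hat D-D),\quad S_i=w_i\Psi(U_i,U_i),\quad W_i^\circ=W(U_i)-\sqrt r\,S_i.
\end{equation}
Here $S_i$ is the contribution of the projection of $U_i$ along itself, and $W^\circ_i$ is $W(U_i)$ with this contribution removed. Applying Proposition \ref{prop:embed} to the empirical distributions, we get
\begin{equation}\label{eq:square}
\hat\zeta=\|\hat D\|_N^2=\big\|D+r^{-1/2}W^\circ+S\big\|_N^2.
\end{equation}

The size of $S$ is governed by the function $\sigma(z)=\phi(\|z\|^4)$, since $|S_i|^2=2w_i^2\sigma(U_i)$. We use one assumption for each part of the theorem.
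\begin{itemize}
\item[(A1)] $\int\tau^2d\nu<\infty$, and $\nu(\sigma>t)=o(t^{-2/5})$ as $t\to\infty$.
\item[(A2)] $\nu(\sigma>t)=o(t^{-1/2})$ as $t\to\infty$.
\end{itemize}
Finally, put $u(z)=\langle D,\Psi(z,\cdot)\rangle_\nu$, $h_1=\tau/2+2u$ and $h_2=\tau/2-2u$.

\begin{thm}\label{thm:main}
Assume (A0), and let $\min\{n,m\}\to\infty$ with $n/N\to\lambda\in[0,1]$.
\begin{itemize}
\item[(a)] If (A1) holds, then $\sqrt r\,(\hat\zeta-\zeta)$ converges in distribution to the centered normal law with variance $(1-\lambda)\delta_1+\lambda\delta_2$, where $\delta_1=\Var h_1(X_1)$ and $\delta_2=\Var h_2(Y_1)$ lie in $[0,\infty)$.
\item[(b)] If $F=G$ and (A2) holds, then $r\hat\zeta$ converges in distribution to $\sum_k\lambda_kZ_k^2$. Here the $Z_k$ are independent standard normal variables, and the $\lambda_k$ are the eigenvalues of the covariance operator of $\Psi(X_1,\cdot)$ in $L_2(\nu;\K)$. They are non-negative and summable, and hence square summable.
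\end{itemize}
\end{thm}

\begin{rem}
We have $\tau(f)\le8\int\phi(\langle z,f\rangle^2)\,d\nu(z)$ and $\phi(\langle z,f\rangle^2)\le\sigma(z)+\sigma(f)$. So (A0)--(A2) all hold if $\int\sigma^2d\nu<\infty$. In particular, they hold for all $F$ and $G$ when $\phi$ is bounded. For $\phi(z)=\sqrt z/2$, a finite second moment of the norm is enough in (a), and a finite first moment is enough in (b).
\end{rem}

\subsection{Necessity of the assumptions}

Assumptions (A1) and (A2) do not appear in the printed theorem. The next result shows that they exclude only those distributions for which the printed conclusion is false.

\begin{thm}\label{thm:nec}
Assume (A0), and let $n=m\to\infty$.
\begin{itemize}
\item[(a)] If $\sqrt r\,(\hat\zeta-\zeta)$ converges in distribution to a square integrable limit, then (A1) holds.
\item[(b)] If $F=G$ and $r\hat\zeta$ converges in distribution to an integrable limit, then (A2) holds.
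\end{itemize}
\end{thm}

Note that a convergent series $\sum_k\lambda_kZ_k^2$ with $\sum_k\lambda_k^2<\infty$ differs from $\sum_k\lambda_k(Z_k^2-1)$ by a constant, and so it is integrable. Thus part (b) covers every limit allowed by the printed theorem.

\subsection{Positivity of the limiting variance}

The printed theorem also asserts that $\delta_1,\delta_2>0$ whenever $F\ne G$. Example 2 below shows that this is false. The following version is true.

\begin{prop}\label{prop:pos}
Assume (A0), (A1) and $\zeta>0$. Suppose either that $F$ and $G$ are mutually absolutely continuous, or that they have the same support and $\phi$ is bounded. Then $\delta_1,\delta_2>0$.
\end{prop}

For the maximum mean discrepancy, degeneracy under an alternative and a related support condition are discussed by \citet{wei2026}.

\section{Some counterexamples}

In this section, $\H$ is infinite dimensional with orthonormal basis $\{e_k\}$. All the examples satisfy the hypotheses of \citet{ban2023}, namely (A0) and $\int\phi(\langle z,f\rangle^2)\,d\nu(z)<\infty$ for every $f\in\H$. The first one shows that these hypotheses imply neither (A1) nor (A2).

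\vspace{0.1in}\noindent
\textbf{Example 1} Let $\phi(z)=\sqrt z/2$ and $X_1=\kappa^{3/4}e_\kappa$, where $p_k=\P(\kappa=k)$ is proportional to $k^{-3/2}$. Then $c=\E|\langle X_1,X_2\rangle|=\sum_kp_k^2k^{3/2}$ is finite, and $\E|\langle X_1,f\rangle|\le\sqrt c\,\|f\|$. But $\P(\sigma(X_1)>t)$ is of exact order $t^{-1/3}$. So, by Theorem \ref{thm:nec}, the null limit fails for $G=F$, and the normal limit fails when $G$ is the point mass at $0$.

The condition on $\tau$ can also fail on its own. Keep $\phi$, let $G$ be the point mass at $0$, and take $X_1=\xi e_1$ with $\xi>0$ and $\E\xi<\infty=\E\xi^2$. Then $\tau(X_1)$ is a positive multiple of $\xi$.

\vspace{0.1in}\noindent
\textbf{Example 2} Let $F$ and $G$ be uniform on the circles of radii $1$ and $2$ about the origin in the span of $e_1$ and $e_2$. For any $\phi$, the functions $\tau$ and $u$ are invariant under rotations of this plane, so they are constant on each circle. Hence $\delta_1=\delta_2=0$, although $F\ne G$.

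\vspace{0.1in}
Theorem 2.2 of \citet{ban2023} states that $\zeta=0$ only if $F=G$. We have not used it, and the next example shows that it is false without further assumptions. This is why Proposition \ref{prop:pos} assumes $\zeta>0$.

\vspace{0.1in}\noindent
\textbf{Example 3} Let $\phi(z)=1-e^{-z/2}$. Consider the indices $(k,p,\pm)$ with $k\ge0$ and $p\in\{1,2,3\}$, and give $(k,p,\pm)$ the weight $b_k=(-1/2)^k$. For each $(k,p)$, let $q<q'$ be the other two elements of $\{1,2,3\}$, and form the chain of sets
$$C_1=\{(k,p,+)\},\quad C_2=\{(k+1,q,\pm)\},\quad C_3=\{(k+1,q',\pm)\},\quad C_4=\{(k,p,-)\}.$$
Their total weights are $b_k,-b_k,-b_k,b_k$. Put $\Gamma_{ij}=p\cdot300^k$ if $i$ and $j$ lie in adjacent sets of this chain, or if $i=j\in C_1\cup C_4$. No entry is assigned twice, and different chains use different values. Set all remaining entries to zero.

The matrix $\Gamma$ is symmetric. Each row has at most eight non-zero entries off the diagonal, and they satisfy $\Gamma_{ij}\le(\Gamma_{ii}\Gamma_{jj})^{1/2}/10$. After scaling to unit diagonal, $\Gamma$ is therefore strictly diagonally dominant, and its finite principal submatrices are positive definite. So there are linearly independent vectors $x_i\in\H$ with $\langle x_i,x_j\rangle=\Gamma_{ij}$.

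Let $\mu$ be the signed measure which gives each $x_i$ the weight of $i$ and gives the origin the mass $-4$. Its positive and negative parts both have mass $8$, so $F=\mu^+/8$ and $G=\mu^-/8$ are mutually singular probability measures. Fix $j$ and $c\ne0$. If the set $\{i:\Gamma_{ij}=c\}$ is not empty, then $j$ lies in $C_1$, $C_2$, $C_3$ or $C_4$ of the chain with value $c$. The set is then $C_1\cup C_2$, $C_1\cup C_3$, $C_2\cup C_4$ or $C_3\cup C_4$, respectively, and each of these has weight zero. So the discrete laws $F^{x_j}$ and $G^{x_j}$ agree at every $c\neq0$, and hence they are equal. Since also $F^0=G^0$, we get $\zeta=0$.

\begin{rem}
The characterization does hold if $\int e^{c\|z\|}d\nu(z)<\infty$ for some $c>0$. Indeed, $T_\phi$ vanishes only for equal laws \citep{bf2010}, so $\zeta=0$ gives $F^f=G^f$ for $\nu$-almost all $f$. Then, for every $k$,
$$\Big\|\int z^{\otimes k}d(F-G)(z)\Big\|^2=\iint\langle z,f\rangle^k\,d(F-G)(z)\,d(F-G)(f)=0.$$
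So $F^f$ and $G^f$ have the same moments for every $f\in\H$. Their moment generating functions are finite near zero, so $F^f=G^f$ for every $f$, and $F=G$.
\end{rem}

\section{Discussion and conclusion}

We have obtained both limit laws of the pBF statistic from the identity \eqref{eq:square}, under (A0) together with (A1) or (A2). These additional conditions cannot be weakened for equal sample sizes. The sample sizes enter the error bounds only through \eqref{eq:weights}, so unbalanced samples need no separate treatment. We have not revisited the results of \citet{ban2023} on permutation distributions and contiguous alternatives.

Lemma \ref{lem:main} uses neither the form of $\Psi$ nor the linear structure of $\H$. It may therefore be useful for other statistics which average a squared discrepancy over reference points taken from the data.

\appendix
\section*{Appendix}

Limits involving the samples are taken as $\min\{n,m\}\to\infty$, so that $r\to\infty$.

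\begin{lemmaA}\label{lem:main}
Let $\Psi$ be any Borel kernel in $L_2(\nu\otimes\nu;\K)$, with norm $\|\Psi\|_2$. Define $D$, $W$, $S$ and $W^\circ$ from it as in Section 2 and \eqref{eq:defs}. Then
\begin{itemize}
\item[(i)] $\E\|W^\circ\|_N^2\le2\|\Psi\|_2^2$ and $\E\|W\|_\nu^2\le2\|\Psi\|_2^2$;
\item[(ii)] $\|a+W^\circ\|_N-\|a+W\|_\nu\to0$ in probability for each fixed $a\in L_2(\nu;\K)$.
\end{itemize}
\end{lemmaA}

\begin{proof}[\bf Proof]
(i) With $\bar\Psi_j(f)=\int\Psi(z,f)\,dP_j(z)$, we have
$$W(f)=\sqrt r\sum_jw_j\big\{\Psi(U_j,f)-\bar\Psi_j(f)\big\}.$$
Given $U_i=f$, the vector $W_i^\circ$ is the same sum with the $i$-th brace replaced by the constant $-\bar\Psi_i(f)$. The other braces are independent and centered, so all cross terms have mean zero. Since $P_j\le2\nu$, each brace has second moment at most $2\int|\Psi(z,f)|^2d\nu(z)$. As $r\sum_jw_j^2=1$, we get
$$\E\big(|W_i^\circ|^2\mid U_i=f\big)\le2\int|\Psi(z,f)|^2d\nu(z).$$
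Integrate against $\frac12|w_i|\,dP_i(f)$ and sum over $i$. By \eqref{eq:weights}, this gives the first bound. The same estimate holds for $\E|W(f)|^2$, and integrating it against $\nu$ gives the second.

(ii) First suppose that there is a finite Borel partition of $\H$ such that $a$ is constant on each cell and $\Psi$ is constant on each product of two cells. Then $a+W$ takes a single value $v_A$ on each cell $A$, and $v_A=O_P(1)$ by the estimate for $\E|W(f)|^2$. By the law of large numbers,
$$\|a+W\|_N^2-\|a+W\|_\nu^2=\sum_A\{\hat\nu(A)-\nu(A)\}\,|v_A|^2=o_P(1).$$
Also, $\|W-W^\circ\|_N=\sqrt r\,\|S\|_N\le r^{-1/2}\max|\Psi|\to0$. This proves (ii) for such step functions.

Pairs of step functions $(a',\Psi')$ are dense in $L_2(\nu;\K)\times L_2(\nu\otimes\nu;\K)$, because finite unions of rectangles form an algebra which generates the product $\sigma$-field. Now $W$ and $W^\circ$ are linear in $\Psi$, and $\E\|a-a'\|_N^2=\|a-a'\|_\nu^2$. By the triangle inequality and (i), replacing $(a,\Psi)$ by $(a',\Psi')$ changes the difference in (ii) by a random variable whose mean absolute value is at most $2\|a-a'\|_\nu+2\sqrt2\,\|\Psi-\Psi'\|_2$. This bound does not depend on $n$ or $m$ and can be made arbitrarily small.
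\end{proof}

The second lemma is a classical weak law of Marcinkiewicz type.

\begin{lemmaA}\label{lem:diag}
Let $V:\H\to[0,\infty)$ be measurable with $t\,\nu(V>t)\to0$ as $t\to\infty$. Then $\sum_i\{|w_i|V(U_i)\}^p\to0$ in probability for every $p>1$.
\end{lemmaA}

\begin{proof}[\bf Proof]
The minimum of $1$ and this sum has mean at most $2\epsilon(n)+2\epsilon(m)$, where
$$\epsilon(n)=n\int\min\{1,V/n\}^p\,d\nu=\int_0^1p\,s^{p-2}\,\big\{ns\,\nu(V>ns)\big\}\,ds.$$
The expression in the last braces is bounded and tends to zero for each $s>0$. So $\epsilon(n)\to0$ by dominated convergence.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:embed}]
By Bernstein's theorem, a completely monotone function on $(0,\infty)$ is the Laplace transform of a measure on $[0,\infty)$. After a change of variable, we can write $\phi'(z)=\int e^{-zs^2/2}d\rho(s)$ for a $\sigma$-finite measure $\rho$ on $[0,\infty)$. Let $\gamma$ be the standard normal law, and let $\K$ be the complex space $L_2(\rho\otimes\gamma)$, regarded as a real Hilbert space. Put $\Phi(t)(s,y)=\sqrt2\,(e^{\mathrm{i}tsy}-1)/s$, read as $\sqrt2\,\mathrm{i}ty$ at $s=0$. Then
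$$|\Phi(t)-\Phi(t')|^2=2\int\!\!\int_0^{|t-t'|^2}e^{-zs^2/2}\,dz\,d\rho(s)=2\phi(|t-t'|^2).$$
In particular, $\Phi$ takes values in $\K$ and is continuous. Substitute this identity in the definition of $T_\phi$ and expand the squares. The second moments cancel, and $|\E\Phi(\xi)-\E\Phi(\eta)|^2$ remains.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
(a) By (A1), Lemma \ref{lem:diag} applies to $V=\max\{\tau^2,\sigma^{2/5}\}$. We have $|D|\le V^{1/4}$, $\sigma\le V^{5/2}$ and $r|w_i|\le1$. Hence
$$\sqrt r\,\|S\|_N^2\le\sum_i\{|w_i|V(U_i)\}^{5/2}=o_P(1),\qquad \sqrt r\,|\langle D,S\rangle_N|\le\sum_i\{|w_i|V(U_i)\}^{3/2}=o_P(1).$$
Since $\|W^\circ\|_N=O_P(1)$ by Lemma \ref{lem:main}(i), expanding the square in \eqref{eq:square} gives
$$\sqrt r\,(\hat\zeta-\zeta)=\sqrt r\int\tau\,d(\hat\nu-\nu)+2\langle D,W^\circ\rangle_N+o_P(1).$$
Apply Lemma \ref{lem:main}(ii) with $a=D$ and $a=-D$. All the norms involved are $O_P(1)$, so polarization yields $\langle D,W^\circ\rangle_N=\langle D,W\rangle_\nu+o_P(1)$. But $\langle D,W\rangle_\nu=\sqrt r\sum_jw_j\{u(U_j)-\E u(U_j)\}$. Therefore
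$$\sqrt r\,(\hat\zeta-\zeta)=\sqrt{\frac mN}\,\sqrt n\int h_1\,d(\hat F_n-F)+\sqrt{\frac nN}\,\sqrt m\int h_2\,d(\hat G_m-G)+o_P(1).$$
Here $\tau\in L_2(\nu)$ by (A1), and $u\in L_2(\nu)$ by (A0) and the Cauchy--Schwarz inequality. The two terms are independent, so the central limit theorem proves (a).

(b) Now $D=0$. By (A2) and Lemma \ref{lem:diag} with $V=\sigma^{1/2}$, we have $r\|S\|_N^2\le\sum_iw_i^2\sigma(U_i)=o_P(1)$. So \eqref{eq:square} and Lemma \ref{lem:main}(ii) with $a=0$ give
$$(r\hat\zeta)^{1/2}=\|W^\circ+\sqrt r\,S\|_N=\|W\|_\nu+o_P(1).$$
The covariance operator of $\Psi(X_1,\cdot)$ is non-negative, and its trace is at most $\|\Psi\|_2^2$. So it has an orthonormal basis of eigenvectors $\{\varphi_k\}$ with summable eigenvalues $\lambda_k\ge0$. By \eqref{eq:weights}, $W$ has the same covariance operator. Apply the multivariate central limit theorem to each sample. For every fixed $l$, it shows that $\sum_{k\le l}\langle W,\varphi_k\rangle_\nu^2$ converges in distribution to $\sum_{k\le l}\lambda_kZ_k^2$. The remaining parts of the two series both have mean $\sum_{k>l}\lambda_k$, which does not depend on $n$ or $m$ and tends to zero as $l\to\infty$. Hence $\|W\|_\nu^2$ converges in distribution to $\sum_k\lambda_kZ_k^2$, and so does $r\hat\zeta$.
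\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:nec}]
Here $r=n/2$ and $|w_i|=1/n$. Call a sequence of random variables $A_n$ \emph{light} if $\limsup_n\P(|A_n|>M)=O(M^{-2})$ as $M\to\infty$. Sums of light sequences are light. A sequence is light if it is bounded in $L_2$, or if it converges in distribution to a square integrable limit. In particular, $\|W^\circ\|_N$ is light.

\textbf{Claim:} If $V\ge0$, $p\ge1$ and $n^{-p}\max_iV(U_i)$ is light, then $t\,\nu(V>t^p)\to0$ as $t\to\infty$.

Indeed, $\P(\max_iV(U_i)>Mn^p)\ge1-\exp\{-2n\,\nu(V>Mn^p)\}$, so $\limsup_nn\,\nu(V>Mn^p)=O(M^{-2})$. Taking $n=\lfloor tM^{-1/p}\rfloor$ gives $\limsup_tt\,\nu(V>t^p)=O(M^{1/p-2})$. Letting $M\to\infty$ proves the claim.

(a) The hypothesis implies that $\hat\zeta\to\zeta$ in probability. By \eqref{eq:square},
$$\sqrt r\,\big|\|D+S\|_N^2-\hat\zeta\big|\le2\hat\zeta^{1/2}\|W^\circ\|_N+r^{-1/2}\|W^\circ\|_N^2,$$
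and the right side is light. Hence $n^{-1/2}\sum_i(\eta_i-\zeta)$ is light, where the variables $\eta_i=|D(U_i)+S_i|^2$ are independent. Take an independent copy $(\eta_i')$, and put $\Delta_i=\eta_i-\eta_i'$,
$$R=n^{-1/2}\sum_i\Delta_i,\qquad Q=\Big(n^{-1}\sum_i\Delta_i^2\Big)^{1/2}.$$
Then $R$ is light. Given all the $|\Delta_i|$, the signs of the $\Delta_i$ are independent and symmetric. So $R$ has conditional second moment $Q^2$ and conditional fourth moment at most $3Q^4$. By the Paley--Zygmund inequality, $|R|\ge Q/2$ with conditional probability at least $3/16$. Thus $Q$ is light.

Choose $M$ with $\limsup_n\P(Q>M)<1$, and fix $c>0$. The average $n^{-1}\sum_{i\le n}\min\{c,\Delta_i^2\}$ is at most $Q^2$, and its variance is at most $c^2/n$. Since $S_1\to0$ pointwise, its mean tends to $\E\min\{c,(\tau(X_1)-\tau(X_2))^2\}$. So this limit is at most $M^2$ for every $c$. It follows that $\tau(X_1)-\tau(X_2)$ is square integrable, and by Fubini's theorem so is $\tau(X_1)$. The same argument applies to $\tau(Y_1)$. Hence $\int\tau^2d\nu<\infty$, and $n^{-1/2}\max_i\tau(U_i)$ is bounded in $L_2$.

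Next, let $I$ be the first index at which $\eta_i$ is largest. It is independent of the $\eta_i'$, whose laws are tight uniformly in $i$ and $n$. So $\eta_I'=O_P(1)$, and $n^{-1/2}\max_i\eta_i\le Q+n^{-1/2}\eta_I'$ is light. Finally,
$$\sigma(U_i)/n^2=|S_i|^2/2\le\eta_i+\tau(U_i).$$
Therefore $n^{-5/2}\max_i\sigma(U_i)$ is light, and the claim gives $\nu(\sigma>t)=o(t^{-2/5})$.

(b) Since $D=0$, \eqref{eq:square} shows that $\sqrt r\,\|S\|_N\le(r\hat\zeta)^{1/2}+\|W^\circ\|_N$ is light. But $r\|S\|_N^2=\sum_i\sigma(U_i)/(2n^2)$. So the claim applies with $V=\sigma^{1/2}$ and $p=1$, and it gives (A2).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:pos}]
We have $\int u\,d(F-G)=\|D\|_\nu^2=\zeta$ and $\frac12|\int\tau\,d(F-G)|\le\zeta$. Hence $\int h_1\,d(F-G)\ge\zeta>0$. Suppose that $\delta_1=0$, so that $h_1$ equals a constant $F$-almost everywhere. Then it equals the same constant $G$-almost everywhere. This is immediate under absolute continuity. In the other case, $h_1$ is continuous by dominated convergence, and so it is constant on the common support. Thus $\int h_1\,d(F-G)=0$, which is a contradiction. Interchanging $F$ and $G$ gives $\delta_2>0$.
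\end{proof}

\end{document}
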